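# A First-Moment Proof of the Error Bounds for the Distributed Subgradient Method Under Random Communication Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the two error bounds of Matei and Baras for the consensus-based subgradient method with constant stepsize. As in their work, the consensus matrices are independent and identically distributed, symmetric and stochastic, with positive diagonals and a connected union graph. The first bound concerns the expected cost, and we recover it with the same constants. The second concerns the mean-square distance to the minimizer, for smooth, strongly convex local costs and a stepsize in their stability range. We recover it with the same rate and a smaller constant term. Both metrics are Lipschitz on a set that the estimates never leave, so the first moment of the agents' disagreement controls both. No second-moment analysis of the consensus step is needed.

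**Index Terms**—Consensus, distributed optimization, random graphs, subgradient methods.

## I. INTRODUCTION

In many estimation and control problems, a network of agents must minimize a sum of convex functions, each known to a single agent. In the method of Nedić and Ozdaglar [8], every agent averages its estimate with those of its neighbors and takes a local subgradient step. Matei and Baras [6] analyzed this method for a constant stepsize and independent, identically distributed (i.i.d.) graphs. Their main results, Corollaries 4.1 and 4.2 of [6], bound the expected cost and the mean-square error of each agent in terms of the distribution of the graph. The longest step of their proof estimates the second moment of the disagreement among the agents, by solving a matrix recursion and bounding its cross terms.

Later work has streamlined such second-moment estimates. The one-step mean-square contraction of gossip matrices [1] underlies the treatment of random links in [2]. A contraction over windows is used in [4] for smooth costs, and a mean-square disagreement recursion is used in [3] for diminishing stepsizes. Larsson and Michelusi [5] give a particularly accessible analysis for smooth, strongly convex costs. It combines a mean-square theorem on noisy contractions with a bound on the bias of a fixed point.

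*Our goal is to obtain both results of [6], under their original assumptions, from one scalar recursion for the first moment of the disagreement.* If the gradients of an $l$-strongly convex function are bounded by $\varphi$ on a set, then that set lies within $\varphi/l$ of the minimizer. The squared distance to the minimizer is therefore Lipschitz there, and a first moment suffices to pass from the average estimate to an individual one.

The closest argument we know is that of Nedić and Olshevsky [7]. They combine first-moment bounds with Lipschitz continuity on a ball, for time-averaged estimates, diminishing stepsizes and deterministic graphs. Our Lemma 3.3 is a version of their Lemma 2. Comparison with the average estimate is standard [6], [8], and the contraction in Lemma 3.1 is the one used in [6], following [9]. The distance bound $\varphi/l$ and the contraction factor $1-2\alpha l$ are familiar from centralized stochastic gradient descent [10]. Our contribution is to combine these ideas so that they give the mean-square bound of [6] for each agent's current estimate, with no loss in the constant term or the rate.

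*Notations:* A prime denotes transposition, $\otimes$ the Kronecker product, and $\mathbb 1$ the vector of ones. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\partial f(x)$ for the subdifferential of $f$ at $x$. A bold vector such as $\mathbf x$ stacks the local vectors $x_1,\dots,x_N\in\mathbb R^n$. The matrix $\mathbf J=(\mathbb 1\mathbb 1'/N)\otimes I$ replaces each local vector by the average of all of them.

*Paper Structure:* Section II gives the model and the bounds to be proved. Section III contains three lemmas. Section IV proves the bounds and discusses them.

## II. PROBLEM FORMULATION

### A. Communication Model

There are $N$ agents. Their communication graphs $G(k)$, $k\ge0$, are i.i.d. and take each of the undirected values $G_1,\dots,G_M$ with positive probability. When $G(k)=G_s$, the agents use the matrix $A(k)=A_s$. This matrix is symmetric and stochastic with positive diagonal, and its nonzero off-diagonal entries correspond exactly to the edges of $G_s$.

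*Assumption 2.1:* The union of $G_1,\dots,G_M$ is connected.

Fix any $m\ge1$ such that some sequence of $m$ of these graphs has a connected union. Put $\mathbf A(k)=A(k)\otimes I$ and $\mathbf P(k,t)=\mathbf A(k+t-1)\cdots\mathbf A(k)$, with $\mathbf P(k,0)=\mathbf I$. As in [6, (14), (15)], let

$$\eta=E\|\mathbf P(0,m)-\mathbf J\|,\qquad \rho=E\|\mathbf P(0,m)-\mathbf J\|^2 .$$

(In [6] this norm is also described as an eigenvalue modulus. For a nonsymmetric product it is a singular value, and it is the norm that the proofs there use.)

Let $\underline\lambda$ be the smallest of all eigenvalues of $A_1,\dots,A_M$. Since the diagonals are positive, Gershgorin's theorem places all these eigenvalues in $(-1,1]$.

*Remark 2.1:* We recall why $\rho\le\eta<1$. If $\|A_sv\|=\|v\|$, the location of the eigenvalues forces $A_sv=v$. Then

$$0=v'(I-A_s)v=\tfrac12\sum_{i,j}(A_s)_{ij}(v_i-v_j)^2,$$

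so $v$ agrees across every edge of $G_s$. Applying this to each factor in turn, a product whose graphs have a connected union preserves the norm of constant vectors only. Hence $\|\mathbf P(0,m)-\mathbf J\|=\|\mathbf P(0,m)(\mathbf I-\mathbf J)\|$, which never exceeds one, is less than one with positive probability.

### B. Optimization Model

The agents minimize $f=\sum_{j=1}^Nf_j$, where each $f_j:\mathbb R^n\to\mathbb R$ is convex. From a deterministic $\mathbf x(0)$, and with a constant stepsize $\alpha>0$, they iterate

$$\mathbf x(k+1)=\mathbf A(k)\mathbf x(k)-\alpha\mathbf d(k),\qquad d_j(k)\in\partial f_j(x_j(k)).\tag{1}$$

The choice of subgradients does not depend on future graphs. We work under either of two assumptions.

*Assumption 2.2 (Non-Differentiable Functions):* The function $f$ has a minimizer, and all subgradients of all the $f_j$ have norm at most $\varphi$.

*Assumption 2.3 (Differentiable Functions):* Each $f_j$ is twice continuously differentiable, with $lI\preceq\nabla^2f_j\preceq LI$ for some $0<l\le L$, and

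$$\alpha<\min\{(1+\underline\lambda)/L,\ 1/l\}.$$

Let $x^*$ be a minimizer of $f$, and let $f^*=f(x^*)$. Under Assumption 2.2 we set $l=0$, so that in both cases

$$f_j(w)\ge f_j(y)+g'(w-y)+\tfrac l2\|w-y\|^2\quad\text{for all } w,\ y,\ g\in\partial f_j(y).\tag{2}$$

Under Assumption 2.3, let $\tilde x_j$ be the minimizer of $f_j$, and let $q=\max\{|\underline\lambda-\alpha L|,\,1-\alpha l\}$, which is less than one. In this case [6] takes $\varphi$ to be

$$\varphi_1=L\|\mathbf x(0)-\tilde{\mathbf x}\|+L\Big(\frac2{1-q}+1\Big)\|\tilde{\mathbf x}\|.$$

The results of [6] are the following, for every agent $i$. Under Assumption 2.1 and either Assumption 2.2 or 2.3,

$$\lim_{k\to\infty}\min_{s\le k}E f(x_i(s))\le f^*+3\alpha\varphi^2N\sqrt N\frac m{1-\eta}+\frac{N\alpha\varphi^2}2.\tag{3}$$

Under Assumptions 2.1 and 2.3, there is a constant $c$ independent of $k$ such that

$$\begin{aligned}\limsup_{k\to\infty}E\|x_i(k)-x^*\|^2&\le C_1+C_2+2\sqrt{C_1C_2},\\ E\|x_i(k)-x^*\|^2&\le c\,\delta^k+4\max\{C_1,C_2\},\end{aligned}\tag{4}$$

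where $\delta=\max\{1-\alpha l,\ \eta^{1/m}\}\in(0,1)$ and

$$C_1=\frac{\alpha\varphi^2}{l}\Big(\frac{4m\sqrt N}{1-\eta}+1\Big),\qquad C_2=N\alpha^2\varphi^2\Big(1+\frac{2m}{1-\eta}\Big)\frac m{1-\rho}.$$

## III. PRELIMINARY RESULTS

Define the average estimate, the disagreement, and the squared error of the average by

$$\bar x(k)=\frac1N\sum_jx_j(k),\qquad \mathbf z(k)=(\mathbf I-\mathbf J)\mathbf x(k),\qquad r(k)=\|\bar x(k)-x^*\|^2.$$

Note that $\|x_j(k)-\bar x(k)\|\le\|\mathbf z(k)\|$ for every $j$.

Call $\varphi$ *admissible* if some convex set $B$ contains all the $x_j(k)$, in every realization, and all subgradients of all the $f_j$ at points of $B$ have norm at most $\varphi$. In that case $\bar x(k)\in B$, and each $f_j$ is $\varphi$-Lipschitz on $B$ by (2).

We prove (3) and (4) for every admissible $\varphi$. The constant of Assumption 2.2 is admissible with $B=\mathbb R^n$. The first lemma covers Assumption 2.3.

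*Lemma 3.1:* Let Assumption 2.3 hold, and put $R=\alpha L\|\tilde{\mathbf x}\|/(1-q)$. In every realization,

$$\|\mathbf x(k)\|\le q^k\|\mathbf x(0)\|+(1-q^k)R.\tag{5}$$

The constant $\varphi_0=L\big(\|\tilde{\mathbf x}\|+\max\{\|\mathbf x(0)\|,R\}\big)$ is admissible. Moreover $\varphi_0\le\varphi_1$, so $\varphi_1$ is admissible too.

*Proof:* Let $F(\mathbf x)=\sum_jf_j(x_j)$. The map $\mathbf x\mapsto\mathbf A(k)\mathbf x-\alpha\nabla F(\mathbf x)$ has a symmetric Jacobian with eigenvalues in $[\underline\lambda-\alpha L,\,1-\alpha l]$, so it is $q$-Lipschitz. Since $\nabla F(\tilde{\mathbf x})=0$, its value at the origin has norm at most $\alpha L\|\tilde{\mathbf x}\|=(1-q)R$. Thus $\|\mathbf x(k+1)\|\le q\|\mathbf x(k)\|+(1-q)R$, which gives (5).

Let $B\subset\mathbb R^n$ be the closed ball about the origin of radius $\max\{\|\mathbf x(0)\|,R\}$. It contains all the estimates, and for $y\in B$ we have $\|\nabla f_j(y)\|\le L\|y-\tilde x_j\|\le\varphi_0$. Since $\alpha L<2$, both $\|\mathbf x(0)\|$ and $R$ are at most $\|\mathbf x(0)-\tilde{\mathbf x}\|+2\|\tilde{\mathbf x}\|/(1-q)$. Hence $\varphi_0\le\varphi_1$. ∎

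The next lemma is the only probabilistic estimate that we need.

*Lemma 3.2:* Let Assumption 2.1 hold and let $\varphi$ be admissible. Then, with the convention $0^0=1$,

$$E\|\mathbf z(k)\|\le D+\eta^{\lfloor k/m\rfloor}\|\mathbf z(0)\|,\qquad\text{where } D=\frac{\alpha\varphi\sqrt N\,m}{1-\eta}.\tag{6}$$

*Proof:* Since $\mathbf A(k)$ commutes with $\mathbf J$, iteration (1) gives

$$\mathbf z(k+1)=\mathbf A(k)\mathbf z(k)-\alpha(\mathbf I-\mathbf J)\mathbf d(k).$$

The last term has norm at most $\alpha\varphi\sqrt N$, and later consensus steps cannot enlarge it. Over at most $m$ steps, these terms contribute at most $m\alpha\varphi\sqrt N=(1-\eta)D$. As $\mathbf J\mathbf z(k)=0$, it follows that

$$\|\mathbf z(k+t)\|\le\|\mathbf P(k,t)-\mathbf J\|\,\|\mathbf z(k)\|+(1-\eta)D,\qquad 0\le t\le m.$$

Taking $k=0$ proves (6) at times $0,\dots,m-1$. Taking $t=m$, and using the independence of $\mathbf P(k,m)$ and $\mathbf z(k)$, we get

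$$E\|\mathbf z(k+m)\|-D\le\eta\,\big(E\|\mathbf z(k)\|-D\big).$$

Induction completes the proof. ∎

The last lemma is the usual subgradient estimate, applied to the average.

*Lemma 3.3:* Let Assumption 2.2 or 2.3 hold and let $\varphi$ be admissible. In every realization,

$$r(k+1)\le(1-\alpha l)\,r(k)-\frac{2\alpha}N\big(f(\bar x(k))-f^*\big)+4\alpha\varphi\|\mathbf z(k)\|+\alpha^2\varphi^2.\tag{7}$$

*Proof:* We omit the argument $k$. Averaging (1) gives $\bar x(k+1)=\bar x-\frac\alpha N\sum_jd_j$, so

$$r(k+1)\le r-\frac{2\alpha}N\sum_jd_j'(\bar x-x^*)+\alpha^2\varphi^2 .$$

By (2) and the Lipschitz property of $f_j$ on $B$,

$$\begin{aligned}d_j'(\bar x-x^*)&\ge d_j'(x_j-x^*)-\varphi\|\mathbf z\|\\&\ge f_j(x_j)-f_j(x^*)+\tfrac l2\|x_j-x^*\|^2-\varphi\|\mathbf z\|\\&\ge f_j(\bar x)-f_j(x^*)+\tfrac l2\|x_j-x^*\|^2-2\varphi\|\mathbf z\|.\end{aligned}$$

Sum over $j$ and use $\sum_j\|x_j-x^*\|^2\ge Nr$. ∎

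## IV. MAIN RESULTS—ERROR BOUNDS

In both proofs, (7) bounds the metric at the average estimate. A Lipschitz inequality then transfers the bound to agent $i$, at a cost controlled by (6).

*Theorem 4.1:* Let Assumption 2.1 and either Assumption 2.2 or 2.3 hold, and let $\varphi$ be admissible. For every agent $i$ and every $K\ge1$,

$$\frac1K\sum_{k=0}^{K-1}Ef(x_i(k))\le f^*+3N\varphi D+\frac{N\alpha\varphi^2}2+\frac NK\Big(\frac{r(0)}{2\alpha}+\frac{3\varphi m\|\mathbf z(0)\|}{1-\eta}\Big).$$

In particular, (3) holds.

*Proof:* We have $f(x_i(k))\le f(\bar x(k))+N\varphi\|\mathbf z(k)\|$, so (7) gives

$$f(x_i(k))-f^*\le\frac N{2\alpha}\big(r(k)-r(k+1)\big)+3N\varphi\|\mathbf z(k)\|+\frac{N\alpha\varphi^2}2 .$$

Take expectations and average over $k<K$. The first term telescopes, and (6) gives $\sum_{k<K}E\|\mathbf z(k)\|\le KD+m\|\mathbf z(0)\|/(1-\eta)$. This proves the inequality. A minimum is at most an average, so letting $K\to\infty$ yields (3). ∎

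*Theorem 4.2:* Let Assumptions 2.1 and 2.3 hold, and let $\varphi$ be admissible. For every agent $i$ and every $k\ge0$,

$$E\|x_i(k)-x^*\|^2\le C_1+c\,\delta^k,\qquad c=r(0)+\frac{6\varphi\,\delta^{1-m}\|\mathbf z(0)\|}{l}.\tag{8}$$

In particular, both inequalities in (4) hold.

*Proof:* Since $f$ is $Nl$-strongly convex, every $y\in B$ satisfies $Nl\|y-x^*\|\le\|\nabla f(y)\|\le N\varphi$. Thus $B$ lies within $\varphi/l$ of $x^*$. If $2\alpha l>1$, this already proves (8), because $\varphi^2/l^2\le2\alpha\varphi^2/l\le C_1$. Assume from now on that $2\alpha l\le1$.

The same distance bound shows that $y\mapsto\|y-x^*\|^2$ is $(2\varphi/l)$-Lipschitz on $B$. Therefore

$$\|x_i(k)-x^*\|^2\le r(k)+\frac{2\varphi}l\|\mathbf z(k)\|.\tag{9}$$

Put $b=\delta^{1-m}\|\mathbf z(0)\|$ and $a=r(0)+4\varphi b/l$, and note that $C_1=(4\varphi D+\alpha\varphi^2)/l$. Since $\eta\le\delta^m$ and $m\lfloor k/m\rfloor\ge k-m+1$, inequality (6) gives $E\|\mathbf z(k)\|\le D+b\delta^k$. Substituting this and $f(\bar x(k))-f^*\ge\frac{Nl}2r(k)$ into (7), we obtain

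$$Er(k+1)\le(1-2\alpha l)\,Er(k)+\alpha l\,(C_1+a\delta^k).$$

It follows by induction that $Er(k)\le C_1/2+a\delta^k$. Indeed, this holds at $k=0$, and if it holds at $k$, then

$$Er(k+1)\le C_1/2+(1-\alpha l)\,a\delta^k\le C_1/2+a\delta^{k+1}.$$

Finally, take expectations in (9) and use $2\varphi D/l\le C_1/2$:

$$E\|x_i(k)-x^*\|^2\le\frac{C_1}2+a\delta^k+\frac{2\varphi}l(D+b\delta^k)\le C_1+c\,\delta^k.\qquad∎$$

### A. Discussion of the Results

Inequality (9) replaces the whole second-moment analysis of [6]. As a result, $\rho$ and $C_2$ do not appear in (8), and the graph enters only through $m$ and $\eta$. The constant $c$ is also finite when $1-\alpha l=\eta^{1/m}$, where the expression obtained in [6] has a zero denominator.

It matters that Theorem 4.2 allows any admissible constant. Since $1-q\le\alpha l$, we have $\varphi_1\ge2L\|\tilde{\mathbf x}\|/(\alpha l)$. With $\varphi=\varphi_1$ and $\tilde{\mathbf x}\ne0$, the constant $C_1$ therefore diverges as $\alpha\to0$. On the other hand, for $\alpha\le(1+\underline\lambda)/(L+l)$ we have $q=1-\alpha l$, so $R=L\|\tilde{\mathbf x}\|/l$ and $\varphi_0$ does not depend on $\alpha$. With $\varphi=\varphi_0$, the limiting mean-square error in (8) is $O(\alpha)$. This confirms the assertion in [6] that a small stepsize gives arbitrary precision. We do not claim that this order is optimal, and sharper orders are known for a fixed graph [11].

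*Remark 4.1:* If (4) is wanted only for $\varphi=\varphi_1$ and an unspecified $c$, then (5) alone proves it. Strong convexity gives $\|x^*\|\le\|\nabla f(0)\|/(Nl)\le L\|\tilde{\mathbf x}\|/l\le R$. Since $2R\le\alpha\varphi_1$, in every realization

$$\|x_i(k)-x^*\|\le q^k\|\mathbf x(0)\|+\alpha\varphi_1 .$$

If $\varphi_1=0$, the right-hand side vanishes. Otherwise $C_1\ge5\alpha^2\varphi_1^2>0$, so the squared error is below $C_1$ after a deterministic time, and the earlier terms can be absorbed into $c$. This shortcut depends on the large size of $\varphi_1$, whereas the proof of Theorem 4.2 does not.

One might hope to avoid windows by using the one-step contraction factor $\sigma=\|E[\mathbf A(0)^2]-\mathbf J\|^{1/2}$, as in [1], [2]. The following example shows that bounds proportional to $1/(1-\sigma)$ would not recover the dependence on the graph in (3) and (8).

*Example 4.1:* Let $N=4$. Let $S_1$ swap coordinates 1 and 2 and average coordinates 3 and 4. Let $S_2$ swap coordinates 1 and 3 and average coordinates 2 and 4. For $0<\varepsilon<1$, take $A_s=(1-\varepsilon)S_s+\varepsilon I$, each with probability $1/2$.

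Both $S_1$ and $S_2$ preserve the norm of $(3,-1,-1,-1)'$, so $\sigma\to1$ as $\varepsilon\to0$. However, if $S_1S_2S_1$ preserves the norm of $v$, its three factors successively force $v_3=v_4$, $v_1=v_3$ and $v_2=v_3$. Hence, for $m=3$, the quantity $\eta$ tends to a limit less than one. Thus $m/(1-\eta)$ stays bounded as $\varepsilon\to0$, while $1/(1-\sigma)$ diverges.

## V. CONCLUSION

We proved both error bounds of Matei and Baras under their original assumptions, using a deterministic bound on the estimates, a first-moment recursion and the subgradient inequality. The cost bound is unchanged. In the smooth, strongly convex case, the mean-square bound keeps its rate, and its constant term is reduced to $C_1$.
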